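# Polynomial Universality of the K-CDFs Kernel for Perturbation-Stable Clustering and Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

K-CDFs clustering rests on a tuning-free kernel built from the distribution functions of one-dimensional projections. We compare this kernel with all perturbation-stable procedures, including those designed for the true distribution. A procedure on $m\ge6$ observations in $\mathbb R^p$ is called stable if it still succeeds after distances and their ratios are changed by a factor of at most $e^{\varepsilon}$. Here $1/m\le\varepsilon\le1$, and values outside $[e^{-m},e^m]$ are treated as unresolved. Put
$$N=m\{1+\log m/(\varepsilon^2p)\}^p\le m^{1+1/\varepsilon^2}.$$
Suppose that a stable procedure recovers $K$ clusters with error $\eta$. Then, in an i.i.d. sample of any size, the constant vector and the first $N^C$ eigenvectors of the kernel approximate the cluster indicators with expected mean squared error at most $4\eta+O(K/m)$. If a stable test detects a difference between $K$ groups, the associated nonparametric ANOVA detects it from $K^2N^C$ observations. The constant $C$ is absolute, and no moment, smoothness or shape condition is imposed. For large $m$ and $\varepsilon\ge m^{-1/20}$, both bounds are optimal over all methods, up to the value of $C$.

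**Keywords:** Nonparametric clustering; projection averaging; spectral relaxation; nonparametric ANOVA; perturbation resilience

## 1 Introduction

Every clustering method is sensitive to some kinds of structure and blind to others. K-means looks for separated means, and mixture models look for prescribed shapes. Kernel methods are more flexible, but their output depends on a kernel and a bandwidth, which are hard to choose without labels.

Liu et al. (2022a) proposed K-CDFs to avoid such choices. Their method describes a cluster by the cumulative distribution functions (CDFs) of its projections. It minimizes the within-cluster variation of the nonparametric ANOVA of Liu et al. (2022b), and its spectral relaxation uses the leading eigenvectors of a matrix of averaged angles. They argue that the method needs neither tuning nor moments, tolerates high dimension, and finds nonlinear structure as well as kernel K-means does. They prove convergence of the algorithm and consistency of the centers. The comparison with other methods is numerical.

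This leaves a basic question open. Is there structure that some other method finds easily and that this kernel misses? We answer it for all competitors whose success survives a small relative error in the distances, a requirement modelled on the perturbation resilience of Bilu and Linial (2012). The competitor may know the true distribution and use unlimited computing time. Suppose that it needs $m$ observations and tolerates an error $\varepsilon\in[1/m,1]$ in the sense of Section 2.2, and let $N$ be as in the abstract. Our results are these.

(a) Every clustering that the competitor recovers lies approximately in the span of the constant vector and the first $N^C$ eigenvectors of the K-CDFs kernel. This number is at most $m^{O(1/\varepsilon^2)}$, whatever the distribution, dimension and sample size.

(b) Every difference between $K$ groups that the competitor detects is detected by the nonparametric ANOVA from $K^2N^C$ observations.

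(c) For large $m$ and $\varepsilon\ge m^{-1/20}$, no representation or test achieves (a) or (b) with $N^c$ in place of $N^C$, where $c>0$ is absolute. Thus $N$ gives the true effect of the dimension, up to a constant power.

All the upper bounds come from one resampling theorem. Any distribution can be resampled in a way that nearly preserves the distance matrix of a sample, while erasing every contrast that is nearly invisible in the projected CDFs.

Section 2 gives the definitions and the resampling theorem. Section 3 states the main results and discusses earlier work. Section 4 gives examples, including one where the energy kernel fails and the Gaussian and Laplace kernels fail at every bandwidth. Section 5 discusses limitations. Proofs are in the Supplementary material at the end.

## 2 Methodology

Let $(X_i,Z_i)$, $i\ge1$, be independent copies of $(X,Z)$, where $X\in\mathbb R^p$ and $Z\in\{1,\dots,K\}$. Write $P$ for the law of $X$, $w_j=\Pr(Z=j)$, and $P_j$ for the law of $X$ given $Z=j$. These laws are arbitrary and may have atoms. Empty groups are omitted from sums. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

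### 2.1 The K-CDFs kernel

Let $\beta$ be uniform on the unit sphere. For a finite signed measure $\mu$, define
$$F_{\mu,\beta}(u)=\mu\{x:\beta^Tx\le u\},\qquad \|\mu\|_{\rm pr}=\mathbb E_\beta\sup_u|F_{\mu,\beta}(u)|.$$
Let $\|\mu\|_1$ be the total mass of $|\mu|$. The between-cluster variation is
$$V=\sum_{j=1}^Kw_j\,\mathbb E_\beta\int(F_{P_j,\beta}-F_{P,\beta})^2\,dF_{P,\beta}.$$
Its value $\widehat V$ at the empirical distribution of $n$ labelled observations is $S_B^{\mathsf P}/(2\pi)$ in the notation of Liu et al. (2022a).

Define the $n\times n$ matrix
$$\mathbf A_{ij}=\frac1n\sum_{k=1}^n{\Pr}_\beta\big(\beta^TX_i\le\beta^TX_k,\ \beta^TX_j\le\beta^TX_k\big).$$
By the identity of Escanciano (2006), $\mathbf A_{ij}=1/2-(\mathbf K_{\mathsf P})_{ij}/(2\pi)$, where $(\mathbf K_{\mathsf P})_{ij}$ is the average over $k$ of the angle between $X_i-X_k$ and $X_j-X_k$. When one of these vectors is zero, we take the identity as the definition of the angle.

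With $\mathbf H=\mathbf I-\mathbf 1\mathbf 1^T/n$, the spectral relaxation of K-CDFs uses the eigenvectors of $-\mathbf H\mathbf K_{\mathsf P}\mathbf H=2\pi\mathbf{HAH}$. Let $\Pi_M$ be the orthogonal projection onto the span of $\mathbf 1$ and the $M$ leading eigenvectors in $\mathbf 1^\perp$. Ties are broken arbitrarily, and $\Pi_M=\mathbf I$ if $M\ge n-1$. The labels play no part in $\Pi_M$.

The true assignment matrix $\mathbf E\in\{0,1\}^{n\times K}$ has rows $\mathbf e_{Z_i}^T$, where $\mathbf e_1,\dots,\mathbf e_K$ is the standard basis.

### 2.2 Stable procedures

Throughout, $m\ge6$ is an integer, $1/m\le\varepsilon\le1$, and
$$N=m\Big(1+\frac{\log m}{\varepsilon^2p}\Big)^p\le\min\big\{m^{1+1/\varepsilon^2},\ m^2\varepsilon^{-2p}\big\}.\tag{1}$$
For a configuration $\mathbf x=(x_1,\dots,x_m)$ and an edge $I=\{i,j\}$, put $d_I(\mathbf x)=\|x_i-x_j\|$. We add the index $\emptyset$, with $d_\emptyset=1$, to represent the unit of length. Write $[u]_m=\max\{-m,\min(u,m)\}$, and read $0/0$ as $1$.

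**Definition 1.** Two configurations are *$\varepsilon$-close*, written $\mathbf x\sim_\varepsilon\mathbf y$, if for all indices $I,J$,
$$\left|\Big[\log\frac{d_J(\mathbf x)}{d_I(\mathbf x)}\Big]_m-\Big[\log\frac{d_J(\mathbf y)}{d_I(\mathbf y)}\Big]_m\right|\le\varepsilon.$$

Suppose that all distances in $\mathbf x$ lie in $[e^{2-m},e^{m-2}]$. Then every $\varepsilon$-close configuration has the same distances up to a factor $e^\varepsilon$, so ordinary perturbation resilience is enough for stability at $\mathbf x$. A sample has this property with probability $1-O(1/m)$ as soon as $\mathbb E|\log\|X_1-X_2\||^3<\infty$. The truncation lets us dispense with even this condition. Example 3 shows that some truncation is necessary.

Write $\mathbf X=(X_1,\dots,X_m)$ and $\mathbf Z=(Z_1,\dots,Z_m)$.

**Definition 2.** All rules below are Borel maps and may depend on the law of $(X,Z)$.

(i) A clustering rule $A$ maps configurations to $\{1,\dots,K\}^m$. Its *stable error* is
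$$\mathbb E\sup_{\mathbf y\sim_\varepsilon\mathbf X}{\rm err}(A(\mathbf y),\mathbf Z),$$
where ${\rm err}$ is the fraction of wrong labels, minimized over permutations of $\{1,\dots,K\}$.

(ii) A prediction rule $g$ maps a configuration and the labels of points $2,\dots,m$ to a probability vector in $\mathbb R^K$. Its *stable risk* is
$$\mathbb E\sup_{\mathbf y\sim_\varepsilon\mathbf X}\|\mathbf e_{Z_1}-g(\mathbf y;Z_2,\dots,Z_m)\|^2.$$

(iii) The law of $(X,Z)$ is *stably detectable* if some $\{0,1\}$-valued test $T$ satisfies
$$\Pr\{T(\mathbf Y,\mathbf Z)=1\}\le\tfrac13,\qquad \Pr\{T(\mathbf y,\mathbf Z)=1\text{ for all }\mathbf y\sim_\varepsilon\mathbf X\}\ge\tfrac23,$$
where $\mathbf Y\sim P^m$ is independent of $\mathbf Z$.

The suprema and events above are universally measurable, so these quantities are well defined.

### 2.3 A resampling theorem

For a Markov kernel $R$, write $\mu R=\int R(x,\cdot)\,\mu(dx)$.

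**Theorem 1.** *For every distribution $P$ on $\mathbb R^p$, there is a random Markov kernel $R$ on $\mathbb R^p$ with the following properties.*

*(i) $PR=P$ almost surely.*

*(ii) Let $\mathbf X\sim P^m$ be independent of $R$. Given $(R,\mathbf X)$, draw $X_i'\sim R(X_i,\cdot)$ independently. Then $\Pr(\mathbf X\sim_\varepsilon\mathbf X')\ge1-1/m$.*

*(iii) Every finite signed measure $\mu$ of total mass zero satisfies $\mathbb E\|\mu R\|_1\le N^C\|\mu\|_{\rm pr}$.*

By (ii), a stable procedure still works on the resampled data. By (iii), everything that can be learned from the resampled data is controlled by projected CDFs.

## 3 Universality of the K-CDFs kernel

### 3.1 Nonparametric ANOVA

The first consequence says that a labelled sample with small between-cluster variation has almost the same geometry as a sample with uninformative labels.

**Theorem 2.** *(i) The sample $(\mathbf X,\mathbf Z)$ can be coupled with $\mathbf Y\sim P^m$, independent of $\mathbf Z$, so that*
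$$\Pr(\mathbf X\not\sim_\varepsilon\mathbf Y)\le\frac1m+N^C(KV)^{1/4}.$$

*(ii) Suppose that the law of $(X,Z)$ is stably detectable, and let $0<\alpha<1$. The level-$\alpha$ permutation test based on $\widehat V$ has power at least $1-\alpha$ whenever $n\ge K^2\alpha^{-2}N^C$.*

The test in (ii) does not use $m$ or $\varepsilon$. It therefore satisfies the bound for the most favorable pair.

### 3.2 Spectral relaxation

**Theorem 3.** *Let $M\ge N^C$, and let $n$ be arbitrary.*

*(i) If some clustering rule has stable error at most $\eta$, then*
$$\frac1n\mathbb E\|\mathbf E-\Pi_M\mathbf E\|_F^2\le4\eta+\frac{2K+7}{m}.$$

*(ii) If some prediction rule has stable risk at most $r$, then*
$$\frac1n\mathbb E\|\mathbf E-\Pi_M\mathbf E\|_F^2\le r+\frac5m.$$

No eigengap is assumed. The number $M$ does not grow with $n$, and by (1) it stays bounded as $p\to\infty$.

A row of $\Pi_M\mathbf E$ that attains its maximum at a wrong label contributes at least $1/2$ to the squared norm. Hence some linear classifier on the spectral embedding has expected error at most twice the stated bound. The same embedding serves every stably recoverable clustering of $P$.

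### 3.3 Optimality

The next result applies to all methods, even those that know $P$.

**Theorem 4.** *There are absolute constants $c>0$ and $m_0$ with the following property. For $m\ge m_0$, $m^{-1/20}\le\varepsilon\le1$, $p\ge1$ and $K=2$, there is a finitely supported distribution $P$ on $\mathbb R^p$ such that:*

*(i) Let $n\le N^c$, and take any test on $n$ labelled observations that has level at most $1/3$ when $X\sim P$ and $Z$ is an independent fair coin. Its power is at most $1/2$ against some stably detectable law with marginal $P$.*

*(ii) Let $M\le N^c$, let $n$ be sufficiently large, and let $\widehat\Pi$ be any orthogonal projection of rank at most $M+1$ computed from $X_1,\dots,X_n$. Some law with marginal $P$ admits a clustering rule with stable error at most $1/m$, and yet*
$$\frac1n\mathbb E\|\mathbf E-\widehat\Pi\mathbf E\|_F^2\ge\frac1{10}.$$

In this range and for $K=2$, the smallest universal sample size and the smallest universal embedding dimension are both $N^{\Theta(1)}$, and the K-CDFs kernel attains both. The cost of dimension saturates at $p\asymp\varepsilon^{-2}\log m$. Beyond that point it is $m^{\Theta(1/\varepsilon^2)}$.

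### 3.4 Related works

Kim et al. (2020) and Liu et al. (2022b) studied the consistency and power of projection-averaging tests without moment conditions. Ramdas et al. (2015) showed that kernel and distance tests can lose power as the dimension grows. Theorem 2 limits this loss: for stably detectable alternatives, the required sample size is bounded independently of $p$.

Shi et al. (2009) observed that informative eigenvectors can lie far down the spectrum of a kernel matrix. Recovery guarantees for kernel clustering were given by Schiebinger et al. (2015), Vankadara et al. (2021) and, for combinations of kernels, Lin et al. (2026). These results impose conditions on the components or on their separation in the chosen kernel. Theorem 3 has a weaker conclusion, since it concerns a span, but its hypothesis involves neither the kernel nor a model. We know of no earlier comparison between one kernel and all stable procedures.

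Theorem 2(i) is a statement of Cramér–Wold type. Bobkov and Götze (2024) bound transport distances by projected distances under moment conditions, with an exponent of order $1/p$; see also Niles-Weed and Shkrob (2026). Zaitsev (1994) showed that closeness of all projections need not imply closeness in a multivariate Kolmogorov distance. Our coupling may move each point a long way, and preserves only the distance matrix. This is what permits a bound free of dimension and moments.

Several ideas in the proofs are borrowed. Random projection is due to Johnson and Lindenstrauss (1984), and Arriaga and Vempala (2006) applied it to learning with margins. The quantity $\log N$ has the order of the number of bits per point in the optimal distance sketches of Alon and Klartag (2017). From them we take the use of large random perturbations of projected points, and the use of landmarks to identify the points of a net. Compressing unused ranges of scales appears in Indyk and Wagner (2022). Observing a point through decreasing Gaussian noise is the stochastic localization of Eldan (2013), in the form given by El Alaoui and Montanari (2022). What is new here is a sketch whose *law* is controlled by projected CDFs, uniformly over all distributions, and the resulting optimality of the K-CDFs kernel.

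## 4 Examples

**Example 1 (clusters of arbitrary shape).** Let $D_+$ be the distance from $X_1$ to the nearest of $X_2,\dots,X_m$ with the same label. Let $D_-$ be the distance to the nearest one with a different label. Suppose that
$$\Pr(D_->e^\varepsilon D_+)\ge1-\eta.$$
On this event, the nearest neighbor rule is correct for every $\varepsilon$-close configuration. Its stable risk is therefore at most $2\eta$, and Theorem 3(ii) gives the bound $2\eta+5/m$. The clusters may be nested, heavy-tailed, or of very different scales.

**Example 2 (other kernels are not universal).** Fix $M\ge1$ and $0<s\le1/100$. Take five clusters of mass $1/5$:

- two atoms at distance $s$ from each other;
- the uniform laws on two segments of length one;
- the uniform law on $M+1$ points at mutual distance one.

Place the pair of atoms, the two segments and the simplex at distance at least $10$ from one another.

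Consider the rule that first joins points within distance $3$. It then splits any group of diameter $D<1/10$ by joining points within distance $D/10$. This rule is correct on all $1$-close configurations if each atom occurs twice and each other cluster has sample diameter at least $1/2$. Its stable error is thus at most $Ce^{-cm}$, uniformly in $M$ and $s$.

Let $\mathcal T$ be the centered integral operator on $L^2(P)$ with kernel $\exp\{-(\|x-y\|/h)^a\}$, where $a\in\{1,2\}$. Mean-zero functions supported on the simplex show that its $M$-th eigenvalue satisfies $\lambda_M\ge c\min(1,h^{-a})/M$.

Let $f_1$ be the difference of the indicators of the two atoms, and $f_2$ the corresponding difference for the segments. Then
$$\langle f_1,\mathcal Tf_1\rangle\le C(s/h)^a,\qquad\langle f_2,\mathcal Tf_2\rangle\le Ch.$$
The projection of $f$ on the first $M$ eigenfunctions has squared norm at most $\langle f,\mathcal Tf\rangle/\lambda_M$. This is at most $CM\sqrt s$ for $f_1$ when $h\ge\sqrt s$, and for $f_2$ when $h\le\sqrt s$. For small $s$, every bandwidth therefore misses one of the two contrasts. The energy kernel $-\|x-y\|$ misses $f_1$, since it has $\lambda_M\ge c/M$ and $\langle f_1,\mathcal Tf_1\rangle\le s$.

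**Example 3 (truncation is necessary).** Let $U$ be uniform on $\{1,\dots,2L\}$, let $X=e^{3U}$, and let $Z$ record the parity of $U$. When $L\gg m^2$, ties are unlikely. Every point except the smallest then has nearest neighbor distance between $0.95e^{3U}$ and $e^{3U}$. Its label can be read from distances known only up to a factor $e$.

On the other hand, $\widehat V$ depends only on the ranks and the labels, which become independent as $L\to\infty$ with $n$ fixed. So Theorem 2(ii) would be false if Definition 1 had no truncation.

## 5 Discussion

The results give a precise form to three claims made for K-CDFs. The kernel needs no moments, since the theorems hold for all distributions. It needs no tuning, since it competes with every stable procedure at polynomial cost. Its dependence on dimension is the best possible up to a constant power, in the range covered by Theorem 4.

There are three limitations. First, Theorem 3 concerns the span of $M$ eigenvectors. It does not say that K-means rounding of the first $K-1$ eigenvectors recovers the labels. No unsupervised method could do so in this generality, because the distribution in Theorem 4 supports many incompatible stable clusterings. Second, for small $\varepsilon$ and large $p$ the bounds are very large, as Theorem 4 shows they must be. They say little about signals carried by tiny relative fluctuations of the distances. Third, the constants $c$ and $C$ are far apart, and the sharp exponent remains open.

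## Supplementary material

### A.1 Two inequalities for projected CDFs

The first lemma is a form of Agmon's inequality. The second uses the known representation of a Gaussian function as an average of ridge functions; see, for example, Hertrich (2024).

**Lemma 1.** *Let $X\sim P$, let $\xi$ be a square-integrable random variable, and put $\mu(\cdot)=\mathbb E\{\xi I(X\in\cdot)\}$. Then*
$$\|\mu\|_{\rm pr}^4\le4\,\mathbb E\xi^2\cdot\mathbb E_\beta\int F_{\mu,\beta}^2\,dF_{P,\beta}.$$

*Proof.* Fix $\beta$ and write $F=F_{\mu,\beta}$. Integration by parts gives
$$F(u)^2=2\int_{(-\infty,u]}F\,dF-\sum_{v\le u}\{F(v)-F(v-)\}^2\le2\,\mathbb E|\xi F(\beta^TX)|.$$
By the Cauchy–Schwarz inequality, $\sup|F|^4\le4\,\mathbb E\xi^2\int F^2dF_{P,\beta}$. Average over $\beta$ and apply Jensen's inequality. ∎

**Lemma 2.** *Let $\nu$ be a finite signed measure of total mass zero on $\mathbb R^k$. For all $y\in\mathbb R^k$ and $\sigma>0$,*
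$$\Big|\int e^{-\|u-y\|^2/(2\sigma^2)}\nu(du)\Big|\le6k\|\nu\|_{\rm pr}.$$

*Proof.* First let $k$ be odd. Let $\zeta$ be standard normal in $\mathbb R^k$, and put $\psi(t)=\mathbb E\cos(t\|\zeta\|)$. Then
$$e^{-\|v\|^2/2}=\mathbb E\cos(\zeta^Tv)=\mathbb E_\beta\psi(\beta^Tv).$$
Integrating by parts in each direction bounds the integral in the lemma by $\|\nu\|_{\rm pr}\int|\psi'|$.

Let $\zeta_1$ be a standard normal variable. Since $k-1$ is even,
$$\psi(t)=\mathbb E\{\zeta_1^{k-1}\cos(t\zeta_1)\}/(k-2)!!.$$
Hence $|\psi'(t)|=|{\rm He}_k(t)|e^{-t^2/2}/(k-2)!!$, where the Hermite polynomial satisfies $\mathbb E\,{\rm He}_k(\zeta_1)^2=k!\le(k!!)^2$. It follows that $\int|\psi'|\le\sqrt{2\pi}\,k$.

If $k$ is even, regard $\nu$ as a measure on $\mathbb R^{k+1}$. This does not change $\|\nu\|_{\rm pr}$, and $\sqrt{2\pi}(k+1)\le6k$. ∎

### A.2 Resampling at finitely many scales

**Lemma 3.** *Let $t_1>\dots>t_B>0$, $0<\varepsilon_0\le1$, $0<\delta\le1/e$ and $\ell=\log(1/\delta)$. There is a random Markov kernel $R$, with $PR=P$ almost surely, such that:*

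*(a) Generate $X_1,X_2,X_1',X_2'$ as in Theorem 1, and put $d=\|X_1-X_2\|$ and $d'=\|X_1'-X_2'\|$. With probability at least $1-CB\delta$, for every $b$,*
$$\min(d,d')\le t_b\ \Longrightarrow\ \max(d,d')\le e^{\varepsilon_0}t_b.\tag{2}$$

*(b) For every finite signed measure $\mu$ of total mass zero,*
$$\mathbb E\|\mu R\|_1\le\frac B\delta\Big(1+\frac{\ell}{\varepsilon_0^2p}\Big)^{Cp}\|\mu\|_{\rm pr}.$$

*Proof.* **Construction.** Put
$$a=\varepsilon_0/100,\qquad k_0=\lceil\ell/a^2\rceil,\qquad k=\min(p,k_0),\qquad\sigma_b=\frac{t_b}{3\sqrt{k_0}}.$$
If $p\le k_0$, let $G$ be the identity matrix. Otherwise let $G$ be a $k\times p$ matrix with independent $N(0,1/k)$ entries. Define
$$A_b=\big\{y\in\mathbb R^k:\ P\{x:\|Gx-y\|\le3t_b\}\ge\delta\big\}.$$

Given a point $x$, take an independent standard Brownian motion $W$ in $\mathbb R^k$, and set
$$Y_b=Gx+W(\sigma_b^2),\qquad b=1,\dots,B.$$
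Let $b^*$ be the largest $b\in\{0,\dots,B\}$ with $Y_1\in A_1,\dots,Y_b\in A_b$. The *sketch* of $x$ is
$$S=(b^*,Y_1,\dots,Y_{b^*}).$$
Thus we view $Gx$ with less and less noise, and stop just before the first view that falls in a sparse region.

To draw from $R(x,\cdot)$, first generate a sketch $S$ of $x$. Then draw from the conditional law of $X$ given $(G,S)$, computed in the model $X\sim P$. The randomness of $R$ is that of $G$, and $PR=P$ by construction.

**Proof of (a).** We use the inequality of Laurent and Massart (2000):
$$\Pr\big(|\chi_k^2-k|>2\sqrt{k\ell}+2\ell\big)\le2\delta.$$
Here $2\sqrt{k\ell}+2\ell\le4ak_0$.

Let $W_i$, $Y_{i,b}$ and $S_i$ belong to $X_i$. Put $v=G(X_1-X_2)$ and
$$\zeta_b=\{W_1(\sigma_b^2)-W_2(\sigma_b^2)\}/(\sqrt2\sigma_b).$$
Call the pair *regular* if the following hold for all $b$ and for $\{i,j\}=\{1,2\}$:

1. $|\|v\|^2-d^2|\le4ad^2$ and $\|W_i(\sigma_b^2)\|\le t_b$.
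2. $|v^T\zeta_b|\le\sqrt{2\ell}\,\|v\|$ and $|\|\zeta_b\|^2-k|\le4ak_0$.
3. If $\|Y_{i,b}-GX_j\|\le3t_b$, then $Y_{i,b}\in A_b$.

Each inequality in 1 and 2 fails with probability at most $2\delta$. Each instance of 3 fails with probability at most $\delta$: condition on $(G,Y_{i,b})$ and use the definition of $A_b$. So the pair is regular with probability at least $1-CB\delta$.

Define $D_b=\|Y_{1,b}-Y_{2,b}\|^2-2k\sigma_b^2$. Then
$$D_b=\|v\|^2+2\sqrt2\sigma_bv^T\zeta_b+2\sigma_b^2(\|\zeta_b\|^2-k).$$
For a regular pair, $\|v\|\le3d/2$. The last two terms are then at most $2at_bd$ and $at_b^2$ in absolute value. Therefore
$$|D_b-d^2|\le5a(d^2+t_b^2).\tag{3}$$
Suppose also that $d\le t_b$. Then $\|Y_{i,b'}-GX_j\|\le3t_{b'}$ for all $b'\le b$. By condition 3, both sketches extend at least to index $b$, so they determine $D_b$.

We may generate $X_i'$ by drawing $(X_i',W_i')$ from the conditional law of $(X_i,W_i)$ given $(G,S_i)$. Jointly with $G$, the primed pair has the same law as the original pair. It also has the same sketches almost surely. If both pairs are regular and $d\le t_b$, then $D_b'=D_b$, and (3) gives
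$$(1-5a)d'^2\le D_b+5at_b^2\le(1+15a)t_b^2.$$
Hence $d'\le e^{\varepsilon_0}t_b$. The same argument applies with the two pairs exchanged, which proves (2).

**Proof of (b).** Fix $G$. Let $\nu$ be the image of $\mu$ under $G$, and let $\varphi_b$ be the $N(0,\sigma_b^2\mathbf I_k)$ density. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. By Fubini's theorem,
$$\delta\,{\rm vol}(A_b)\le\int P\{x:\|Gx-y\|\le3t_b\}\,dy\le(18\pi et_b^2/k)^{k/2}.$$
Together with Lemma 2, this gives
$$\int_{A_b}|\nu*\varphi_b|\le\frac{6k}{\delta}\Big(\frac{81ek_0}{k}\Big)^{k/2}\|\nu\|_{\rm pr}.\tag{4}$$

Integrate the law of $(Y_1,\dots,Y_b)$ against $\mu(dx)$, and let $\Lambda_b$ be the restriction of the result to $A_1\times\dots\times A_b$. The variables $Y_1,\dots,Y_{b-1}$ arise from $Y_b$ by adding Gaussian increments. These increments are independent of $Y_b$, and their law does not depend on $x$. Therefore
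$$\|\Lambda_b\|_1\le\int_{A_b}|\nu*\varphi_b|.$$

Put $\Lambda_0=\mu(\mathbb R^p)=0$ and $\Lambda_{B+1}=0$. On $\{b^*=b\}$, the signed law of the sketch equals $\Lambda_b$ minus the marginal of $\Lambda_{b+1}$ on its first $b$ coordinates. The whole signed law thus has norm at most $2\sum_b\|\Lambda_b\|_1$. The final draw in the definition of $R$ cannot increase this norm. By (4),
$$\|\mu R\|_1\le\frac B\delta\Big(\frac{180k_0}{k}\Big)^k\|\nu\|_{\rm pr}\le\frac B\delta\Big(1+\frac{k_0}{k}\Big)^{9k}\|\nu\|_{\rm pr}\le\frac B\delta\Big(1+\frac{k_0}{p}\Big)^{9p}\|\nu\|_{\rm pr}.$$
Here we used $k\le k_0$, $k\le p$, and the fact that $(1+k_0/u)^u$ increases with $u$.

For $\beta$ uniform on the sphere of $\mathbb R^k$, the direction of $G^T\beta$ is uniform in $\mathbb R^p$. Hence $\mathbb E\|\nu\|_{\rm pr}=\|\mu\|_{\rm pr}$. Finally, use $k_0\le C\ell/\varepsilon_0^2$ and $1+Cu\le(1+u)^C$. ∎

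### A.3 Proof of Theorem 1

The distances may be spread over arbitrarily many scales. We show that only $m^C$ scales need to be resolved.

**Step 1: choice of scales.** Let $\tau=\log\|X_1-X_2\|\in[-\infty,\infty)$ and $\gamma=m^{-12}$. Using quantiles of $\tau$, choose a set $\mathcal Q\subset\mathbb R$ with $0\in\mathcal Q$ and $|\mathcal Q|\le1/\gamma+1$, such that each component of $\mathbb R\setminus\mathcal Q$ contains $\tau$ with probability at most $\gamma$. Call these components *gaps*. Define
$$\mathcal W=\mathcal Q+[-2m,2m],\qquad\Phi(u)={\rm length}\big(\mathcal W\cap(-\infty,u]\big),\qquad\Phi(-\infty)=0.$$
The function $\Phi$ is nondecreasing and 1-Lipschitz.

Write $\tau_I=\log d_I$. Call a configuration *generic* if:

- no edge has $\tau_I$ in the leftmost gap;
- no two disjoint edges have their values in the same gap;
- no triangle has all three values in the same gap.

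Consider a gap of probability $\theta$. The indicator that $\log\|x-y\|$ lies in this gap is the kernel of a self-adjoint operator on $L^2(P)$, with Hilbert–Schmidt norm $\theta^{1/2}$. A given triangle lies in the gap with probability equal to the trace of the cube of this operator, which is at most $\theta^{3/2}$. Two given disjoint edges lie in the gap with probability $\theta^2$. Summing over gaps, we find that $\mathbf X\sim P^m$ fails to be generic with probability at most
$$m^2\gamma+m^4\gamma+m^3\gamma^{1/2}\le3m^{-3}.\tag{5}$$

**Step 2: $\Phi$ preserves truncated ratios.** We claim that a generic configuration satisfies, for all $I,J$,
$$\big|[\log(d_J/d_I)]_m-[\Phi(\tau_J)-\Phi(\tau_I)]_m\big|\le e^{-m}.\tag{6}$$
Both terms vanish if $\tau_I=\tau_J$. By symmetry, assume that $\tau_I<\tau_J$.

If $\Phi(\tau_J)-\Phi(\tau_I)\ge m$, both terms equal $m$. This covers $\tau_I=-\infty$, since then $\tau_J\ge\min\mathcal Q$ and $\Phi(\tau_J)\ge2m$. The terms also agree if $[\tau_I,\tau_J]\subset\mathcal W$.

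In the remaining case, take $z\in[\tau_I,\tau_J]\setminus\mathcal W$. It lies in a gap $(q,q')$ with $q$ finite, and $q+2m<z<q'-2m$. Because $\Phi(\tau_J)-\Phi(\tau_I)<m$, we must have
$$q+m<\tau_I<\tau_J<q'-m.$$
Neither index is $\emptyset$, since $0\in\mathcal Q$. By genericity, the edges $I$ and $J$ share a vertex.

The third side of their triangle has log-length at most $\tau_J+\log2<q'$. By genericity again, this log-length is at most $q$. The triangle inequality now gives
$$d_J\le d_I+e^q\le(1+e^{-m})d_I.$$
So both terms in (6) lie in $[0,e^{-m}]$, and the claim follows.

**Step 3: conclusion.** Apply Lemma 3 with $\varepsilon_0=\varepsilon/8$ and the thresholds
$$\{\exp(\varepsilon_0\lceil z/\varepsilon_0\rceil):z\in\mathcal W\}.$$
Since $\varepsilon\ge1/m$, their number is $B\le m^C$. Take $\delta=m^{-C'}$ with $C'$ a large absolute constant. Then (2) holds for all edges with probability at least $1-1/(2m)$. Parts (i) and (iii) of the theorem follow directly from the lemma.

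Suppose that (2) holds for an edge with log-lengths $\tau$ and $\tau'$. We claim that
$$\Phi(\tau')\le\Phi(\tau)+2\varepsilon_0.$$
This is clear if $\tau>\max\mathcal W$. Otherwise let $z$ be the smallest point of $\mathcal W$ with $z\ge\tau$, so that $\Phi(z)=\Phi(\tau)$. The threshold attached to $z$ gives $\tau'\le z+2\varepsilon_0$, which proves the claim. By symmetry, $|\Phi(\tau)-\Phi(\tau')|\le2\varepsilon_0$.

Both $\mathbf X$ and $\mathbf X'$ have law $P^m$. By (5), both are generic with probability at least $1-1/(2m)$. When they are generic and (2) holds for all edges, (6) shows that their truncated log-ratios differ by at most $4\varepsilon_0+2e^{-m}\le\varepsilon$. This proves (ii). ∎

### A.4 Proof of Theorem 2

Put $\Delta=\sum_jw_j\|P_j-P\|_{\rm pr}$, and write $V=\sum_jw_jV_j$ as in its definition. Apply Lemma 1 with $\xi_j=(dP_j/dP)(X)-1$. Since $dP_j/dP\le1/w_j$, we have $\mathbb E\xi_j^2\le1/w_j$. Hölder's inequality gives
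$$\Delta\le\sum_jw_j(4V_j\,\mathbb E\xi_j^2)^{1/4}\le(4KV)^{1/4}.\tag{7}$$
This also holds for the empirical quantities $\widehat\Delta$ and $\widehat V$.

(i) Take $R$ from Theorem 1, independent of the labelled sample, and generate $\mathbf X'$. Given $(R,\mathbf Z)$, the $X_i'$ are independent with laws $P_{Z_i}R$. Since $PR=P$, their joint law is within total variation distance $\frac12\sum_i\|(P_{Z_i}-P)R\|_1$ of $P^m$.

Conditionally on $(R,\mathbf Z)$, couple $\mathbf X'$ maximally with $\mathbf Y\sim P^m$. Then $\mathbf Y$ is independent of $\mathbf Z$. Theorem 1 and $m\le N$ give
$$\Pr(\mathbf X\not\sim_\varepsilon\mathbf Y)\le1/m+N^C\Delta.\tag{8}$$
Now apply (7).

(ii) For a stably detectable law, the coupling gives $2/3\le1/3+1/m+N^C\Delta$. Since $N\ge m\ge6$, we obtain $\Delta\ge N^{-C}$ after increasing $C$.

Next, observe that
$$w_j(F_{P_j,\beta}-F_{P,\beta})(u)=\Pr(\beta^TX\le u,Z=j)-w_jF_{P,\beta}(u).$$
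The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality states that an empirical CDF has uniform error greater than $t$ with probability at most $2e^{-2nt^2}$ (Massart, 1990). For fixed $\beta$, it shows that the empirical version of each of the three quantities on the right has expected uniform error at most $C/\sqrt n$. Hence $\mathbb E|\widehat\Delta-\Delta|\le CK/\sqrt n$.

For the stated $n$, Markov's inequality gives $\widehat\Delta\ge\Delta/2$ with probability at least $1-\alpha$. On this event, (7) yields $\widehat V\ge\Delta^4/(64K)$.

For fixed $(\beta,u)$, consider the numbers $I(\beta^TX_i\le u)$. Their total sum of squares is at most $n/4$. Under a random permutation of the labels, their between-group sum of squares has mean at most $(K-1)/(n-1)$ times this total. Thus the permutation mean of $\widehat V$ is at most $K/(2n)$. On the event above, Markov's inequality bounds the permutation $p$-value by
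$$\frac{K}{2n\widehat V}\le\frac{32K^2}{n\Delta^4}\le\alpha.\qquad∎$$

### A.5 Proof of Theorem 3

Let $L=N^C$ be the factor in Theorem 1(iii), and take $M\ge(mL)^4$. We first prove that every prediction rule $g$ satisfies
$$\frac1n\mathbb E\|\mathbf E-\Pi_M\mathbf E\|_F^2\le r'+\frac3m,\qquad r'=\mathbb E\|\mathbf e_{Z_1}-g(\mathbf X';Z_2,\dots,Z_m)\|^2.\tag{9}$$

Define the nonrandom function
$$\bar g(x)=\mathbb E\int g(x',X_2',\dots,X_m';Z_2,\dots,Z_m)\,R(x,dx').$$
Then $\bar g(X_1)$ is the conditional mean of $g(\mathbf X';Z_2,\dots,Z_m)$ given $(X_1,Z_1)$. By Jensen's inequality,
$$\mathbb E\|\mathbf e_Z-\bar g(X)\|^2\le r'.\tag{10}$$
For $s\in\{-1,1\}^K$ we have $|s^Tg|\le1$. So, for every $\mu$ of total mass zero,
$$\Big|\int s^T\bar g\,d\mu\Big|\le\mathbb E\|\mu R\|_1\le L\|\mu\|_{\rm pr}.\tag{11}$$

Fix the $n$ observations, and write $\|f\|_n^2=n^{-1}\sum_if_i^2$. Let $\widehat F_\beta$ be the empirical CDF of their projections. The matrix $\mathbf{HAH}/n$ is positive semidefinite, with trace
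$$\mathbb E_\beta\int\widehat F_\beta(1-\widehat F_\beta)\,d\widehat F_\beta\le\frac14.$$
Every eigenvalue after the first $M$ is therefore at most $1/(4M)$.

Put $h_i=s^T\bar g(X_i)$, $f=(\mathbf I-\Pi_M)h$ and $\mu=n^{-1}\sum_if_i\delta_{X_i}$. Then $\mu$ has total mass zero, and
$$\mathbb E_\beta\int F_{\mu,\beta}^2\,d\widehat F_\beta=\frac{f^T\mathbf Af}{n^2}\le\frac{\|f\|_n^2}{4M}.$$
By (11), and by Lemma 1 for the empirical distribution,
$$\|f\|_n^2=\int s^T\bar g\,d\mu\le L\|\mu\|_{\rm pr}\le LM^{-1/4}\|f\|_n.$$
Hence $\|f\|_n\le1/m$.

Let $\mathbf G$ have rows $\bar g(X_i)^T$. Averaging $\|f\|_n^2$ over all sign vectors $s$ gives $n^{-1}\|(\mathbf I-\Pi_M)\mathbf G\|_F^2\le m^{-2}$. Therefore
$$n^{-1/2}\|(\mathbf I-\Pi_M)\mathbf E\|_F\le n^{-1/2}\|\mathbf E-\mathbf G\|_F+1/m.$$
The first term on the right is at most $\sqrt2$, and $2\sqrt2/m+1/m^2\le3/m$. Squaring, taking expectations and using (10) proves (9).

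For part (ii), the squared loss is at most $2$, so Theorem 1(ii) gives $r'\le r+2/m$. The result follows from (9).

For part (i), run the clustering rule on $\mathbf X'$. Its expected error is at most $\eta+1/m$. Predict each $Z_i$ by the most frequent label among the *other* points of its cell. Ties and singleton cells are resolved in favor of the smallest label.

Consider a cell with $u$ points, of which $b$ are wrong under the optimal matching of labels. If $u-b-1>b$, the other $u-b$ points are all predicted correctly. Otherwise $u\le2b+1$. In both cases the cell contains at most $2b+1$ prediction errors.

The expected fraction of prediction errors is thus at most $2\eta+(K+2)/m$. Some index $i$ has error probability no larger than this. The pairs $(X_i',Z_i)$ are exchangeable, so we may interchange the indices $1$ and $i$. This gives a prediction rule with $r'\le4\eta+(2K+4)/m$, and (9) completes the proof. ∎

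### A.6 Proof of Theorem 4

Take $m$ sufficiently large throughout.

**Step 1: the support.** Put
$$\ell=\lfloor(\log m)/40\rfloor,\qquad q=\min\{p,\ \ell\lceil(40\varepsilon)^{-2}\rceil\},\qquad s=\lceil q/\ell\rceil\le m^{1/10}.$$
We work in $\mathbb R^q\subset\mathbb R^p$. Split its coordinates into $s$ blocks, each of size at most $\ell$.

In each block, choose a maximal $1/2$-separated set of unit vectors among those sets that are symmetric about zero. By comparing volumes, it has at most $5^\ell$ members. By maximality, every unit vector of the block has inner product at least $7/8$ with some member. Let $\mathcal A$ consist of all the chosen vectors multiplied by $2$, and call its elements *landmarks*. Their number is $L\le s5^\ell\le m^{1/7}$.

Let $\mathcal C_1$ be a maximal $20\varepsilon\sqrt s$-separated subset of the unit ball of $\mathbb R^q$. Comparing volumes gives
$$|\mathcal C_1|\ge\theta^{q/2},\qquad\theta=1/(400\varepsilon^2s).$$
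Fix a landmark $2a_0$. Put $\mathcal C_2=\{e^{4j}a_0:1\le j\le m/5\}$ and $\mathcal C=\mathcal C_1\cup\mathcal C_2$.

Let $h=\log(N/m)\le\varepsilon^{-2}\log m$. We claim that $h\le C\log m+C\log|\mathcal C_1|$. This is clear if $\varepsilon>1/40$. Otherwise $\theta\ge2$, and there are two cases.

- If $q<p$, then $q\ge c\varepsilon^{-2}\log m\ge ch$, which suffices.
- If $q=p$, then $s\le1+p/\ell$, so $1+\log m/(\varepsilon^2p)\le C\theta(1+p^{-1}\log m)$. Hence $h\le Cp\log\theta+\log m$, which again suffices.

Since also $|\mathcal C_2|=\lfloor m/5\rfloor$, there is an absolute constant $c>0$ with
$$|\mathcal C|\ge4N^{2c}.\tag{12}$$

**Step 2: the distribution.** Let $\rho=1/\{L(L+3)\}\ge m^{-2/7}/4$. Give the $j$-th landmark mass $(j+1)\rho$. These masses sum to $1/2$. Spread the other half uniformly over $\mathcal C$, so that each of its points has mass at most $\rho$. This defines $P$. The mass of each landmark differs from that of every other atom by at least $\rho$.

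Call a configuration in $(\mathcal A\cup\mathcal C)^m$ *typical* if the empirical mass of every atom differs from its true mass by less than $\rho/2$. Order the atoms and apply the DKW inequality. It shows that $\mathbf X$ is typical with probability at least $1-2e^{-2m\rho^2/25}\ge1-1/m$.

**Step 3: typical configurations can be decoded.** Suppose that $\mathbf x$ and $\mathbf x'$ are typical and $\mathbf x\sim_{2\varepsilon}\mathbf x'$. We show that $\mathbf x=\mathbf x'$.

All nonzero distances in the support lie in $[e^{3-m},e^m]$. Take $I=\emptyset$ in Definition 1. It follows that the two configurations have the same ties, and that corresponding nonzero distances have logarithms within $2\varepsilon$.

Thus $x_i$ and $x_i'$ have the same multiplicity, and their true masses differ by less than $\rho$. If either is a landmark, then $x_i=x_i'$. Moreover, every landmark occurs. For each remaining index, $x_i$ and $x_i'$ lie in $\mathcal C$, and their log-distances to every landmark agree within $2\varepsilon\le2$.

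The distance to $2a_0$ is at most $3$ on $\mathcal C_1$ and equals $e^{4j}-2$ on $\mathcal C_2$. Consecutive numbers in the list $3,e^4-2,e^8-2,\dots$ have ratio greater than $e^2$. So $x_i=x_i'$ if either point belongs to $\mathcal C_2$.

If both belong to $\mathcal C_1$, their distances to a landmark lie in $[1,3]$. Their squared distances to it then differ by at most $36\varepsilon$. From
$$\|x+2a\|^2-\|x-2a\|^2=8a^Tx,$$
we get $|a^T(x_i-x_i')|\le9\varepsilon$ for every landmark $2a$. If $x_i\ne x_i'$, some block of $x_i-x_i'$ has norm at least $20\varepsilon$. Then $a^T(x_i-x_i')\ge17\varepsilon$ for some landmark $2a$, a contradiction.

By the triangle inequality, each configuration $\mathbf y$ is therefore $\varepsilon$-close to at most one typical configuration. Denote it by $D(\mathbf y)$ when it exists. With probability at least $1-1/m$,
$$D(\mathbf y)=\mathbf X\quad\text{for all }\mathbf y\sim_\varepsilon\mathbf X.\tag{13}$$

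**Step 4: proof of (i).** For $f:\mathcal C\to\{1,2\}$, let $Z=f(X)$ on $\mathcal C$, and let $Z$ be a fair coin on $\mathcal A$. Both labels have probability at most $3/4$.

Consider the test that rejects when $D(\mathbf y)$ exists and the labels agree with $f$ at all of its points in $\mathcal C$. By (13), it rejects on all $\varepsilon$-close configurations with probability at least $1-1/m$. With independent labels, it rejects with probability at most $1/m+(7/8)^m$. So each of these laws is stably detectable.

Now choose $f$ uniformly at random. Unless a point of $\mathcal C$ occurs twice among the $n$ observations, the labels are independent fair coins given the points. By (12), such a repetition has probability at most $n^2/(8|\mathcal C|)\le1/32$. Any test of level $1/3$ thus has average power at most $1/3+1/32<1/2$. Some $f$ attains this bound or less.

**Step 5: proof of (ii).** Code the labels as $\pm1$, and let $Z=f(X)$ for $f:\mathcal A\cup\mathcal C\to\{-1,1\}$. By (13), applying $f$ to $D(\mathbf y)$ gives a clustering rule with stable error at most $1/m$.

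Choose $f$ uniformly at random, and let $\mathbf f=(f(X_i))_{i\le n}$. For an atom $x$, let $\mathbf 1_x$ indicate the observations equal to $x$, and let $n_x$ be their number. The vectors $\mathbf 1_x$ are orthogonal, so
$$\mathbb E_f\|\widehat\Pi\mathbf f\|^2=\sum_x\|\widehat\Pi\mathbf 1_x\|^2\le\sum_{x\in\mathcal A}n_x+(M+1)\max_{x\in\mathcal C}n_x.$$
The right side does not depend on $\widehat\Pi$. Its expectation, divided by $n$, tends to
$$\frac12+\frac{M+1}{2|\mathcal C|}\le\frac34,$$
where we used (12). For large $n$, the average over $f$ of $n^{-1}\mathbb E\|(\mathbf I-\widehat\Pi)\mathbf f\|^2$ is therefore at least $1/5$.

Finally, $\mathbf f$ is the difference of the two columns of $\mathbf E$. Hence $\|(\mathbf I-\widehat\Pi)\mathbf f\|^2\le2\|(\mathbf I-\widehat\Pi)\mathbf E\|_F^2$, and some $f$ gives the claimed bound. ∎
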